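# Contrast above one half makes noiseless nonnegative blind source separation polynomial-time at any fixed scattering margin

Claude

*Autonomous unpublished manuscript*

**Keywords:** Nonnegative blind source separation; Maximum contrast analysis; Sufficiently scattered condition; Computational complexity

## Abstract

Maximum contrast analysis (MCA) separates nonnegative sources by maximizing a determinant. Its global maximizer is correct for sufficiently scattered sources even when no sample is pure, but the maximization is nonconvex. We determine how much contrast guarantees that it can be carried out efficiently. Consider noiseless mixtures of $n$ sources that are sufficiently scattered with a fixed, arbitrarily small margin $\mu$. If each source makes up at least a fixed fraction $p_0>1/2$ of some sample, then a deterministic algorithm recovers all sources exactly in polynomial time, with $n$ part of the input. The degree of the polynomial depends on $\mu$ and $p_0$ and is very large. For $p_0=1/2$ and $\mu\le 1/768$, no polynomial-time algorithm exists unless the randomized exponential time hypothesis fails. For $p_0\ge1-\mu/15$, a selection step and a single convex program suffice.

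## 1. Introduction

Nonnegative blind source separation (NBSS) seeks nonnegative signals from unknown nonnegative mixtures of them. In biomedical imaging and remote sensing the signals are usually dependent, so geometry has to take the place of statistical independence. Yang, Xiang and Xie [1] based their method, maximum contrast analysis, on the fact that mixing lowers contrast. They proved that its determinant criterion is correct if every source has a pure sample, that is, contrast degree one. They also observed nearly perfect separation at contrast degrees between 0.43 and 0.87. This raises the question of how much contrast an efficient and exact method needs.

With pure samples, NBSS can be solved by linear programming (LP) [2] and in polynomial time [3,4]. The methods of [3,4] select samples, so their answers become approximate as soon as the best samples are impure.

Exact identification is possible under much weaker assumptions. The MCA criterion is equivalent to Craig's minimum-volume criterion [5], whose global optimizer is correct under the sufficiently scattered condition (SSC) [6,7]. Barbarino, Gillis and Saha [8] proved that this optimizer is robust to noise under a quantitative, expanded SSC. These results do not say how to compute it, and the minimum-volume problem is NP-hard in general [9].

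The closest algorithmic work is that of Lin et al. [10], who recover the sources under the SSC from a maximum-volume inscribed ellipsoid. Their program is convex, but it requires the facets of the data hull, which can be exponentially many. Ge and Zou [11] obtain a polynomial-time algorithm when suitable faces of the source simplex are filled by samples and a general-position condition holds. Abdolali and Gillis [12] recognize the true facets by the number of samples they contain. Dominance is used in topic modeling in [13], together with nearly pure documents, to obtain approximate recovery.

In this paper, we show that for noiseless data with any fixed scattering margin, any fixed contrast above $1/2$ makes exact recovery possible in polynomial time. No random model, general position or near purity is assumed, and the dominant samples are not marked. For small fixed margins, and under the randomized exponential time hypothesis, the constant $1/2$ is best possible. To our knowledge, neither statement was known.

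The algorithm maximizes a determinant over separation matrices with more than $n$ rows, which is essentially the dual of the ellipsoid problem in [10]. It borrows Lewis weights [14,15], Frank–Wolfe steps [16], and Maurey's sparse approximation [17], enumerated in the manner of [18]. Sparse approximation alone loses a small constant per source, which precludes exact recovery. The main new step is to add inequalities derived from the margin, and to prove that the total loss is then a small fraction of the *current* error.

Section 2 states the main theorems. Section 3 develops the general algorithm and a simpler one for high contrast. Section 4 illustrates the assumptions, and Section 5 concludes the paper. The longer proofs are in the appendices.

## 2. Maximum contrast analysis without pure samples

We use the normalized model of [1],

$$X=AS,\qquad A\in\mathbb R_+^{n\times n},\quad S\in\mathbb R_+^{n\times N},\tag{1}$$

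where $A$ is invertible and the columns of $A$ and $S$ sum to one. The input $X$ is rational. The columns of $X$ and $S$ are $x_t$ and $s_t$, the all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the Euclidean or spectral norm. We write $w_{-i}$ for $w$ without its $i$th entry, and $\|w\|_M=(w^TMw)^{1/2}$.

The MCA problem is

$$\text{Maximize: }|\det W|\qquad\text{s.t. } WX\ge0,\quad \mathbf 1^TW=\mathbf 1^T.\tag{2}$$

Define the *dominance level* $p(S)=\min_i\max_t s_{it}$. The smallest contrast degree of a source, as defined in [1], is $\max\{0,(np(S)-1)/(n-1)\}$. It lies between $p(S)-1/(n-1)$ and $p(S)$.

To quantify scattering, let

$$\mathcal Y=\{w:S^Tw\ge0\},\qquad g(w)=\mathbf 1^Tw-\|w\|,$$

and let $\operatorname{dist}(w)$ be the distance from $w$ to the union of the rays $\mathbb R_+e_i$. For $0<\mu\le1/3$, we say that $S$ has *margin* $\mu$ if

$$g(w)\ge\mu\operatorname{dist}(w)\qquad\forall w\in\mathcal Y.\tag{3}$$

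This forces $S$ to have rank $n$. It also makes $A^{-1}$ the only solution of (2) up to row order. Indeed, the rows $w_i$ of $WA$ lie in $\mathcal Y$, so $|\det WA|\le\prod\|w_i\|\le\prod\mathbf 1^Tw_i\le1$, with equality only for a permutation matrix.

In dual form, the expanded SSC [8] states that

$$\mathcal Y\subseteq\mathbb R^n_++\{b:\mathbf 1^Tb\ge q\|b\|\}\tag{4}$$

for a parameter $q>1$. For $n>2$, the SSC is equivalent to (4) holding for some $q>1$. A fixed $q$ is a mild strengthening: it corresponds to a uniform pixel purity level of $1/\sqrt{n-q^2}$, whereas the SSC requires a level above $1/\sqrt{n-1}$ [7,8].

Our algorithm needs only the following consequence of dominance, which says that no source can be nearly cancelled by a combination of the others:

$$\|w\|_\infty\le\lambda\|S^Tw\|_\infty\qquad\forall w\in\mathbb R^n.\tag{5}$$

**Lemma 1.** (i) *Condition (4) implies margin $\min\{q-1,1/3\}$.*

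(ii) *Margin $\mu$ implies $\mathbf 1^Tw-w_i\ge\mu\|w_{-i}\|$ for all $w\in\mathcal Y$ and all $i$.*

(iii) *If $p(S)>1/2$, then (5) holds with $\lambda=1/(2p(S)-1)$.*

**Proof.** (i) Write $w=a+b$ as in (4), and let $a_i$ be the largest entry of $a$. Then $\|a\|\le\sqrt{a_i\|a\|_1}\le a_i+\|a_{-i}\|_1/2$. Hence $g(w)\ge\|a_{-i}\|_1/2+(q-1)\|b\|$, while $\operatorname{dist}(w)\le\|a_{-i}\|_1+\|b\|$.

(ii) If $w_i$ is the largest entry, then $\operatorname{dist}(w)\ge\|w_{-i}\|$ and (3) applies. Otherwise $w_i\le\|w_{-i}\|$, and $\mathbf 1^Tw-w_i\ge\|w\|-w_i\ge(\sqrt2-1)\|w_{-i}\|$.

(iii) Choose $i$ maximizing $|w_i|$, and evaluate $w$ on a sample with $s_{it}\ge p(S)$. □

We can now state the main result.

**Theorem 1.** *Fix $\mu\in(0,1/3]$ and $\lambda\ge1$. There is a deterministic polynomial-time algorithm that, given $X$ in (1) with $S$ satisfying (3) and (5), returns $A^{-1}$ exactly, up to row order. The degree of the polynomial is at most $\exp((\lambda/\mu)^{O(1)})$, independently of $n$.*

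*In particular, for every fixed $p_0>1/2$, problem (2) is solvable in polynomial time for all sources with margin $\mu$ and $p(S)\ge p_0$.*

**Proof.** See Appendices A and B. □

The randomized exponential time hypothesis (rETH) asserts that 3-SAT with $m$ variables has no randomized algorithm running in time $2^{o(m)}$.

**Theorem 2.** *Fix an integer $d\ge3$ and let $\mu_d=1/(12\cdot4^d)$. Suppose that a polynomial-time algorithm recovers $A^{-1}$, up to row order, whenever $S$ has margin $\mu_d$ and $p(S)\ge1/2$. Then 3-SAT with $m$ variables has a randomized algorithm running in time $2^{O(m^{2/d})}$.*

**Proof.** See Appendix C. □

Thus, fix $\mu\le\mu_3=1/768$, and consider sources with margin $\mu$ whose contrast degrees are all at least a constant $c$. Exact separation takes polynomial time if $c>1/2$. Under rETH, it does not if $c<1/2$.

## 3. Algorithm development

Mixtures $h$ and separating rows $w$ are expressed in *source coordinates* by $h\mapsto A^{-1}h$ and $w\mapsto A^Tw$. This preserves $w^Th$ and the row $\mathbf 1$, and it identifies the known cone $\{w:X^Tw\ge0\}$ with $\mathcal Y$. Apart from initialization, every step below is invariant under this change. We therefore run the algorithms on $X$ and analyze them in source coordinates. The norms $\|\cdot\|_1$, $\|\cdot\|$, $\|\cdot\|_\infty$ and the function $g$ refer to source coordinates and occur only in the analysis.

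The data determine the mutually dual norms

$$\|w\|_*=\max_t|w^Tx_t|,\qquad \|h\|_X=\min\{\|\alpha\|_1:X\alpha=h\}.$$

By (5) and duality,

$$\|w\|_*\le\|w\|_\infty\le\lambda\|w\|_*,\qquad\|h\|_1\le\|h\|_X\le\lambda\|h\|_1.\tag{6}$$

### 3.1. The general algorithm

We may assume that $\mu$ is rational and $\lambda$ is an integer. With sufficiently small absolute rational constants $\kappa_1,\kappa_2>0$, put

$$\beta=\kappa_1\mu,\quad \varepsilon=\frac{\beta\mu}{22\lambda},\quad \eta=\frac{\varepsilon^2}{32\lambda},\quad \delta=(\kappa_1\mu\eta^2)^2,$$

$$\xi=\frac{\kappa_2\mu^5}{n},\quad \gamma=\frac{\xi}{2n^2},\quad\omega=\frac{\mu^2}{30}.$$

Let $\mathcal H$ consist of all vectors $(L/k)\sum_{j=1}^k h_j$ with $h_j\in\{0,\pm x_1,\ldots,\pm x_N\}$. The integers $L,k$ come from Lemma 4 and depend only on $\lambda,\delta$. Thus $|\mathcal H|\le(2N+1)^k$.

We replace the rows of $W$ by a *frame*. This is a finite spanning list of nonzero rows $u_r$, each labeled *main* or *auxiliary*, such that the main rows lie in $\mathcal Y$ and

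$$\sum_{\rm main}u_r=\mathbf 1,\qquad \sum_{\rm aux}\|u_r\|\le\frac12\sum_{\rm main}g(u_r),\qquad\sum_{\rm aux}|u_r^Tx_t|\le1\quad\forall t.\tag{7}$$

Every spanning list of nonzero rows has unique positive *Lewis weights* $c_r$ [14,15], characterized by

$$P=\sum_r\frac{u_ru_r^T}{c_r},\qquad Q=P^{-1},\qquad c_r=\|u_r\|_Q.\tag{8}$$

Taking the trace of $QP$ gives $\sum c_r=n$. For the rows of a square matrix $W$ we have $P=W^TW$, so $\det P$ extends the square of the MCA cost function.

For a main row $y$ scaled to $\|y\|_*=1$, choose $t$ with $y^Tx_t=1$. Let $\bar y_j$ be a nearest multiple of $1/(4\lambda)$ to $y^Tx_j$, and define the polytope

$$\mathcal N(y)=\{y'\in\mathcal Y:\ y'^Tx_t=1,\ \ |y'^Tx_j-\bar y_j|\le1/(4\lambda)\ \ \forall j\}.$$

Its points satisfy $\|y'-y\|_*\le1/(2\lambda)$. It contains every $y'\in\mathcal Y$ with $y'^Tx_t=1$ and $\|y'-y\|_*\le1/(8\lambda)$.

New rows come in three kinds of *blocks*. Here $y$ ranges over the current main rows, scaled as above.

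* **(a)** The main row $y$, with value $\|y\|_Q$.
* **(b)** For $h\in\mathcal H\setminus\{0\}$, any main row $w\in\mathcal Y$ with $w^TX\mathbf 1=1$, with value $h^Tw/\|h\|_P$.
* **(c)** For $h\in\mathcal H$ with $\big\|h-Qy/\|y\|_Q\big\|_P\le\varepsilon$, and any $y'\in\mathcal N(y)$, the main rows $y',\beta y$ and the auxiliary row $\varepsilon(y'-y)$. The value is $(1+\beta)\|y\|_Q+h^T(y'-y)$.

Giving a block a nonnegative weight multiplies its rows and its value by that weight. Zero rows are discarded. Consider the problem

$$\text{Maximize: total value of the weighted blocks}\quad\text{s.t. their main rows sum to }\mathbf 1.\tag{9}$$

Take as variables the weights and the weighted vectors $w,y'$. Then (9) is an LP whose size is polynomial in $n$, $N$, $|\mathcal H|$ and the number of current rows.

The algorithm is as follows.

1. *Initialization:* Take the $n$ unit vectors in data coordinates as main rows.
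2. *Optimization:* Compute $P,Q$ from (8), and solve (9).
3. *Updating:* If the optimal value is at least $n+3\xi/2$, multiply the current rows by $1-\gamma$, append the rows of the solution multiplied by $\gamma$, and return to step 2.
4. *Extraction:* Set $\hat z=Q\mathbf 1$. For each main row $y$ with $\hat z^Ty\le(1+5\omega)\|y\|_Q$, maximize $y^TQw$ over $w\in\mathcal Y$, $\hat z^Tw=1$. Output the distinct solutions, individually rescaled so that their sum is $\mathbf 1$.

Blocks (b) make progress on sources that the frame represents badly. Blocks (c) prevent the approximation error of $\mathcal H$ from accumulating over the sources that it already represents well.

### 3.2. A single convex program for high contrast

At higher contrast, the set $\mathcal H$ is unnecessary.

**Theorem 3.** *Suppose that $S$ in (1) has margin $\mu$ and $p(S)\ge1-\mu/15$. Using $O(N^2)$ LPs of polynomial size, one can select samples $x_{t_1},\ldots,x_{t_n}$ for which the unique solution of*

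$$\text{Maximize: }\sum_{i=1}^n\log[WX]_{it_i}\qquad\text{s.t. }WX\ge0,\quad\mathbf 1^TW=\mathbf 1^T\tag{10}$$

*is a row permutation of $A^{-1}$.*

The selection is the robust-loner rule of [3], applied in the norm $\|\cdot\|_X$. Program (10) is of Eisenberg–Gale type [19].

**Proof.** Put $\zeta=\mu/15\le1/45$. By Lemma 1(iii), (6) holds with $\lambda=1.05$. Call a sample $s$ *isolated* if its distance from the convex hull of $\{s_t:\|s_t-s\|_X\ge7\zeta\}$, measured in $\|\cdot\|_X$, exceeds $2.1\zeta$. Choose samples $a_i$ with $\|a_i-e_i\|_1\le2\zeta$.

If all entries of $s$ are at most $1-5\zeta$, then $\|s-a_i\|_1\ge8\zeta$ for all $i$. Also $\|s-[a_1,\ldots,a_n]s\|_X\le2.1\zeta$, so $s$ is not isolated.

A sample with $\|s_t-a_i\|_X\ge7\zeta$ has $2(1-s_{it})=\|s_t-e_i\|_1\ge4.6\zeta$. This affine inequality passes to the convex hull, so $a_i$ is isolated.

Two isolated samples are at distance less than one if the same source dominates both, and greater than one otherwise. Thus they form $n$ recognizable clusters. Pick $s_{t_i}$ from cluster $i$. For feasible rows $w_i$ in source coordinates, Lemma 1(ii) gives

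$$\frac{w_i^Ts_{t_i}}{s_{it_i}}\le w_{ii}+\frac\mu2\|(w_i)_{-i}\|\le\mathbf 1^Tw_i-\frac\mu2\|(w_i)_{-i}\|.$$

Since $\log x\le x-1$, the objective is at most its value at $w_i=e_i$ minus $\frac\mu2\sum_i\|(w_i)_{-i}\|$. An optimal matrix is therefore diagonal, and its column sums make it the identity. □

## 4. Examples

The examples in this section are analytic. We report no numerical experiments.

### 4.1. Arbitrary contamination of the dominant samples

Adding samples shrinks $\mathcal Y$ and so preserves (3). Take any sources with fixed margin and add, for each source, an unmarked sample in which its share is $0.51$. The remaining $0.49$ may be chosen adversarially. Theorem 1 gives exact recovery, although every sample may be at $\ell_1$-distance at least $0.98$ from every pure source.

### 4.2. Contrast without scattering

Let $S$ be square, with diagonal entries $p\in(1/2,1)$ and all other entries $(1-p)/(n-1)$. Then $X=AS=(AS)I$ has two different factorizations with dominance level at least $p$. Hence dominance alone does not permit exact recovery.

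### 4.3. Sources that never dominate

Fix $j\ge2$, and let the samples be all averages of $j$ distinct unit vectors, so that $p(S)=1/j$. The cone $\mathcal Y$ is generated by the vectors $e_i$ and $\mathbf 1-je_i$. Thus (4) holds with $q=4/3$ for large $n$.

If $s^{(i)}$ is the average of $e_1,\ldots,e_{j+1}$ with $e_i$ omitted, then $e_1=\sum_is^{(i)}-js^{(1)}$. So (5) holds with $\lambda=2j-1$. Theorem 1 applies to these samples and to every data set containing them.

## 5. Conclusion

For noiseless sources with a fixed scattering margin, the pure samples assumed in MCA can be replaced by samples in which each source holds a fixed strict majority. The global maximizer is then computable exactly in polynomial time. Under rETH, a share of one half is insufficient at small fixed margins.

The general algorithm settles a question of complexity and is not practical, whereas Theorem 3 uses only ordinary convex programs. Reducing the degree in Theorem 1 and allowing noise remain open.

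## Appendix A

**Proof of Theorem 1.** We work in source coordinates. All constants hidden in $O(\cdot)$ are absolute.

### A.1. Every iterate is a frame

**Lemma 2.** *If $y\in\mathcal Y$, $\|y\|_*=1$ and $y'\in\mathcal N(y)$, then $\|y-y'\|\le11\lambda(\operatorname{dist}(y)+\operatorname{dist}(y'))$.*

**Proof.** Write $y=ae_i+v$ and $y'=a'e_j+v'$ using nearest points on the rays, and put $D=\|v\|+\|v'\|$. By (6), $\|y-y'\|_\infty\le1/2$, $a\le\lambda$ and $a'\le3\lambda/2$. If $D\ge1/4$, then $\|y-y'\|\le D+5\lambda/2\le11\lambda D$.

Suppose that $D<1/4$. From $y^Ts_t=1$ we get $as_{it}>3/4$, so $a>3/4$ and $s_{it}>3/(4\lambda)$. If $j\ne i$, then $y_i-y_i'>1/2$, which is impossible. Hence $j=i$, and $(y-y')^Ts_t=0$ gives $|a-a'|\le4\lambda D/3$. The bound follows. □

By Lemma 2 and (3), a block (c) satisfies

$$\|\varepsilon(y'-y)\|\le\tfrac12\big(g(y')+g(\beta y)\big).$$

Also $|\varepsilon(y'-y)^Ts_t|\le(y'+\beta y)^Ts_t$ for every $t$. Thus every feasible solution of (9) satisfies (7). The initial rows satisfy (7) and lie in $\mathcal Y$ because $X\ge0$. The updating step preserves these properties.

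### A.2. The defect of a frame

Let $\rho_1,\ldots,\rho_n$ be the eigenvalues of $P^{1/2}$, and put $\phi(\rho)=\min\{(\rho-1)^2,1\}$. Define the *defect*

$$\Gamma=n-\operatorname{tr}P^{1/2}+\sum_j\phi(\rho_j).$$

Write $y_r=u_r/c_r$ and $\theta_r=P^{-1/2}y_r$. Then $\|\theta_r\|=1$ and $\sum c_r\theta_r\theta_r^T=I$. In particular, $y_ry_r^T\preceq P$.

We have $\operatorname{tr}P^{1/2}=\sum c_r\theta_r^Ty_r$ and $\sum_{\rm main}\|u_r\|=n-\sum_{\rm main}g(u_r)$. Therefore (7) gives

$$\Gamma\ge n-\operatorname{tr}P^{1/2}\ge\frac12\sum_{\rm main}g(u_r)+\sum_rc_r\big(\|y_r\|-\theta_r^Ty_r\big)\ge0.\tag{11}$$

For $0<\sigma\le1/4$, call a main row *$\sigma$-regular at $i$* if $\|y_r\|\ge1-\sigma$, $g(y_r)\le\mu\sigma$, and its nearest ray is $\mathbb R_+e_i$. Such a row has $\operatorname{dist}(y_r)\le\sigma$. Call $i$ *$\sigma$-covered* if these rows have total Lewis weight at least $1/2$.

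**Lemma 3.** *The auxiliary rows have total Lewis weight at most $6\Gamma$. All but $O(\Gamma/(\mu\sigma^2))$ indices are $\sigma$-covered.*

**Proof.** Let $C$ be $P^{1/2}$ with its eigenvalues truncated above at one. Since $\|y_r\|\ge\|C\theta_r\|$,

$$\sum_rc_r(1-\|y_r\|)_+^2\le\sum_rc_r\|(I-C)\theta_r\|^2=\|I-C\|_F^2\le\Gamma.$$

So the rows with $\|y_r\|<1/2$ have weight at most $4\Gamma$. The remaining auxiliary rows have weight at most $2\sum_{\rm aux}\|u_r\|\le2\Gamma$. This proves the first claim.

Similarly, all rows that are not $\sigma$-regular have total weight at most $6\Gamma+\Gamma/\sigma^2+2\Gamma/(\mu\sigma)$.

For a row that is regular at $i$, comparing both $\theta_r$ and $e_i$ with $y_r/\|y_r\|$ gives

$$1-\theta_{ri}^2\le\|\theta_r-e_i\|^2\le8\big(\|y_r\|-\theta_r^Ty_r\big)+2g(y_r)/\mu.$$

Using (11) and $\sum c_r=n$, we obtain

$$\sum_i\Big(1-\sum_{r\text{ regular at }i}c_r\theta_{ri}^2\Big)=O\big(\Gamma/(\mu\sigma^2)\big).$$

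Every summand is nonnegative, and each uncovered index contributes at least $1/2$. □

### A.3. Running time

By the Cauchy–Schwarz inequality, the value of a block is at most the sum of the $Q$-norms of its rows. For (c), this follows by writing $h=Qy/\|y\|_Q+h'$ with $\|h'\|_P\le\varepsilon$.

Suppose that a solution of (9) has value at least $n+\xi$. Its rows $u$ define a positive semidefinite matrix

$$M=\sum_u P^{-1/2}uu^TP^{-1/2}/\|u\|_Q,\qquad\operatorname{tr}M\ge n+\xi.$$

Let $P_+$ be the matrix (8) of the updated frame. For its rows $u$ and any unit vectors $\theta_u$, the nuclear norm of $P_+^{-1/2}\sum u\theta_u^T$ is at most $n$. Its determinant therefore has modulus at most one. Taking $\theta_u=P^{-1/2}u/\|u\|_Q$ yields

$$\sqrt{\frac{\det P_+}{\det P}}\ge\det\big((1-\gamma)I+\gamma M\big)\ge(1-\gamma)^{n-1}\big(1+\gamma(n-1+\xi)\big)\ge e^{\gamma\xi-\gamma^2n^2}=e^{\xi^2/(4n^2)}.$$

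By (11), $\det P\le1$ at all times. Initially $\det P=(\det A)^2$. Moreover, $|\det A|$ is at least the modulus of any $n\times n$ minor of $X$, because the minors of $S$ have modulus at most one. The number of updates is therefore polynomial in the input length.

We next account for bit lengths. Decompose the blocks of an optimal solution into vertices of their polytopes, and pass to a basic solution. In polynomial time [20], this gives an optimal solution with at most $n$ vertex blocks, whose main-row sums are linearly independent.

The polytopes are described by $X$ and bounded multiples of $1/(4\lambda)$. Hence their vertices, and the weights of the basic solution, have polynomial bit length independently of the iteration. Each update adds at most $3n$ rows and only rescales the old ones.

The Lewis weights may be irrational. The iteration $c_r\leftarrow\|u_r\|_{(\sum_j u_ju_j^T/c_j)^{-1}}$ halves their largest logarithmic error [15], so polynomially many bits can be computed in polynomial time. We use enough precision to achieve the following:

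* In (c), all pairs $(y,h)$ at distance at most $\varepsilon/2$ are included, and none at distance above $\varepsilon$.
* The value of every feasible solution of (9) is approximated within $\xi/2$.

Then every update has true value at least $n+\xi$, and at termination the true optimum is at most $n+2\xi$.

### A.4. The defect at termination

Program (9) is feasible and bounded. At termination, LP duality provides a vector $z$ with $\mathbf 1^Tz\le n+2\xi$ whose inner product with the main-row sum of each block is at least the value of that block. Blocks (a) give

$$b_r:=z^Ty_r-1\ge0\quad\text{for all main rows},\qquad\sum_{\rm main}c_rb_r\le6\Gamma+2\xi,\tag{12}$$

where the last inequality uses Lemma 3. Blocks (b), with $w$ proportional to $e_i$, give $z_i\ge0$ and

$$|h_i|\le z_i\|h\|_P\qquad\forall h\in\mathcal H,\ \forall i.\tag{13}$$

Put $R=(I+8P)/9$. We shall bound $\log\det R$ from both sides. The following lemma is proved in Appendix B. Vectors indexed by a subset are extended by zeros.

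**Lemma 4.** *There are integers $L,k\le\exp((2\lambda/\delta)^{O(1)})$ with the following property. For every frame and every index set $J$, there are vectors $h^{(i)}\in\mathcal H$, $i\in J$, such that*

$$\sum_{i\in J}\|h^{(i)}-(R_{JJ})^{-1}e_i\|_R^2\le\delta|J|.$$

**Step 1: the upper bound.** Let $F(\rho)=\frac{16}9(\rho-1)-\log\frac{1+8\rho^2}9$. Then

$$F'(\rho)=\frac{16(\rho-1)(8\rho-1)}{9(1+8\rho^2)},\qquad F(0)>0,\quad F(1)=0,\quad F''(1)>0.$$

Hence $F\ge\kappa_0\phi$ on $[0,\infty)$ for an absolute constant $\kappa_0\in(0,1]$. Summing over the $\rho_j$ and using (11), we get

$$\log\det R\le-\kappa_0\Gamma.\tag{14}$$

**Step 2: few sources are bad.** Call $i$ *reachable* if some $h\in\mathcal H$ satisfies $\|h-e_i\|\le\eta$ and $\|h\|_P\le1+\eta$. Let $J$ be the set of unreachable indices, and put $G=(R_{JJ})^{-1}$.

By interlacing, the sum of $\phi$ over the eigenvalues of $(P_{JJ})^{1/2}$ is at most $\Gamma$. The functions $9/(1+8\rho^2)$ and $81\rho^2/(1+8\rho^2)^2$ are bounded, Lipschitz, and equal to one at $\rho=1$. Thus

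$$\|G-I\|_F^2+\|GP_{JJ}G-I\|_F^2=O(\Gamma).$$

So all but $O(\Gamma/\eta^2)$ indices in $J$ satisfy $\|Ge_i-e_i\|\le\eta/2$ and $\|Ge_i\|_P\le1+\eta/2$.

Both $\|\cdot\|$ and $\|\cdot\|_P$ are at most $3\|\cdot\|_R$. Since these indices are unreachable, each has error greater than $\eta/6$ in Lemma 4. There are at most $36\delta|J|/\eta^2\le|J|/2$ of them. It follows that $|J|=O(\Gamma/\eta^2)$.

Let $\mathcal G$ be the set of indices that are reachable and $\eta$-covered, and let $\mathcal B$ be its complement. By Lemma 3,

$$|\mathcal B|=O\big(\Gamma/(\mu\eta^2)\big).\tag{15}$$

The Schur complement formula and Hadamard's inequality give

$$-\log\det R\le\sum_{i\in\mathcal B}\log[(R_{\mathcal B\mathcal B})^{-1}]_{ii}+\sum_{i\in\mathcal G}\log[R^{-1}]_{ii}.\tag{16}$$

To estimate these terms, let $\psi(x)=9x^2/(x^2+8)$. Its logarithm is concave for $x>0$, so

$$\log\psi(x)\le\tfrac{16}9(x-1).\tag{17}$$

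**Step 3: the bad sources.** Now put $G=(R_{\mathcal B\mathcal B})^{-1}$. For $i\in\mathcal B$, take $h=h^{(i)}$ from Lemma 4 and let $E_i=\|h-Ge_i\|_R$. By (13), $|h_i|\le\sqrt{\psi(z_i)}\,\|h\|_R$. Since $\|Ge_i\|_R^2=G_{ii}$, $|h_i-G_{ii}|\le3E_i$ and $\psi\le9$,

$$G_{ii}\le\sqrt{\psi(z_i)G_{ii}}+6E_i,\qquad\text{and hence}\qquad G_{ii}\le\psi(z_i)+12E_i.$$

Therefore $\log G_{ii}\le\frac{16}9(z_i-1)+O(E_i)$. For $z_i\ge1/4$ this follows from (17). For $0\le z_i<1/4$ it follows from $\psi(z_i)\le\psi(1/4)<e^{-16/9}$.

By Lemma 4 and (15), $\sum E_i\le\sqrt\delta\,|\mathcal B|=O(\kappa_1\Gamma)$. Thus

$$\sum_{i\in\mathcal B}\log G_{ii}\le\frac{16}9\sum_{i\in\mathcal B}(z_i-1)+O(\kappa_1\Gamma).\tag{18}$$

**Step 4: the good sources.** Let $i\in\mathcal G$. Among the rows that are $\eta$-regular at $i$, choose $y=y_r$ minimizing $\operatorname{dist}(y_r)+b_r$, and call the minimum $D_i$. Coverage, (3), (11) and (12) imply

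$$\sum_{i\in\mathcal G}D_i\le2\sum_{\rm main}c_r\big(\operatorname{dist}(y_r)+b_r\big)=O(\Gamma/\mu+\xi).\tag{19}$$

Write $y=ae_i+v$, where $v_i=0$, $\|v\|\le\eta$ and $a\ge1-2\eta$. Let $h$ witness that $i$ is reachable. Since $\|y\|_Q=1$,

$$a(1-\eta)-\eta^2\le h^Ty\le1+\eta.$$

Consequently $|a-1|=O(\eta)$, and

$$\|h-Qy\|_P^2=\|h\|_P^2-2h^Ty+1\le8\eta\le\varepsilon^2/4.$$

So this row and $h$ were included in (c).

Let $\nu=\|y\|_*=y^Ts_t$, with $t$ as in the definition of $\mathcal N(y/\nu)$. By (6), $\nu\ge a/\lambda\ge1/(2\lambda)$, and $s_{it}\ge1/\lambda-2\eta\ge1/(2\lambda)$. Put $a'=\nu/s_{it}$. Then

$$|a'-a|\le2\lambda\|v\|,\qquad a'\ge\tfrac12,\qquad\|a'e_i-y\|_*\le2\lambda\eta\le\frac{\nu}{8\lambda}.$$

Thus $a'e_i/\nu\in\mathcal N(y/\nu)$. The dual inequality of this block, multiplied by $\nu$, reads

$$a'z_i\ge1+h_i(a'-a)-h^Tv-\beta b_r=\frac{a'}a+\Big(h_i-\frac1a\Big)(a'-a)-h^Tv-\beta b_r.$$

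We have $|h_i-1/a|=O(\eta)$, $|h^Tv|\le\eta\|v\|$ and $\lambda\eta\le\beta$. Hence

$$1/a\le z_i+O(\beta D_i).$$

On the other hand, $R\succeq(I+8yy^T)/9$, so

$$[R^{-1}]_{ii}\le\frac{9(1+8\|v\|^2)}{1+8a^2+8\|v\|^2}\le(1+8\|v\|^2)\,\psi(1/a).$$

Using (17), (19) and $\|v\|^2\le\beta D_i$, we obtain

$$\sum_{i\in\mathcal G}\log[R^{-1}]_{ii}\le\frac{16}9\sum_{i\in\mathcal G}(z_i-1)+O(\kappa_1\Gamma+\xi).\tag{20}$$

Combining (14), (16), (18) and (20) with $\mathbf 1^Tz\le n+2\xi$ gives $\kappa_0\Gamma\le O(\kappa_1\Gamma+\xi)$. For sufficiently small $\kappa_1$, therefore,

$$\Gamma=O(\xi).\tag{21}$$

### A.5. Exact extraction

By (21), $\|Q-I\|=O(\sqrt\xi)$. For sufficiently small $\kappa_2$, we have

$$\|Q-I\|\le\omega,\qquad\|\hat z-\mathbf 1\|\le\omega,$$

and Lemma 3 shows that every index is $\omega$-covered. We use only these facts, so a sufficiently accurate rational approximation of $Q$ serves equally well.

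Scale each main row to $\|y\|=1$. An $\omega$-regular row then has $g(y)\le\omega$, so $\hat z^Ty\le1+2\omega\le(1+5\omega)\|y\|_Q$. Thus every source has a row that passes the test in step 4.

Conversely, a passing row has $g(y)\le8\omega$. For its nearest ray $\mathbb R_+e_i$, (3) gives $\|y-e_i\|\le12\omega/\mu$. Put

$$h=Qy,\qquad f=h-(h_i/\hat z_i)(\hat z-\mathbf 1).$$

Then $f_i=h_i/\hat z_i$ and $\|f-e_i\|\le13\omega/\mu<\mu/2$, so $\|f_{-i}\|<\mu f_i$. For $w\in\mathcal Y$, Lemma 1(ii) yields

$$f_i\,\hat z^Tw-h^Tw=f_i(\mathbf 1^Tw-w_i)-f_{-i}^Tw_{-i}\ge(\mu f_i-\|f_{-i}\|)\,\|w_{-i}\|.$$

The unique solution of the extraction LP is therefore $e_i/\hat z_i$. The distinct solutions, rescaled to sum to $\mathbf 1$, are $e_1,\ldots,e_n$. In data coordinates these are the rows of $A^{-1}$. □

## Appendix B

**Proof of Lemma 4.** We first approximate $(R_{JJ})^{-1}$ by a matrix whose columns have bounded $\ell_1$-norm, and then sample those columns.

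By (7), $\sum_r|u_r^Th|\le2\|h\|_X$. Since $|y_r^Th|\le\|h\|_P$, we also have $\|h\|_P^2\le\|h\|_P\sum_r|u_r^Th|$. Hence

$$\|h\|_P\le\sum_r|u_r^Th|\le2\|h\|_X.\tag{22}$$

Put $m=|J|$ and $\Lambda=2\lambda$. Until the sampling step, restrict $y_r,P,R$ to the coordinates in $J$. By (6) and (22),

$$P=\sum_rc_ry_ry_r^T,\quad y_ry_r^T\preceq P,\quad\sum_rc_r|y_{ri}|\le\Lambda,\quad P_{ii}\le\Lambda^2,\quad\|y_r\|_\infty\le\Lambda.$$

Write $\ell_r=\|y_r\|_1$, so that $\sum c_r\ell_r\le\Lambda m$. Let $\tau,K,T$ be positive integers to be chosen. Split $P=P_0+P_1$, where $P_0$ contains the terms with $\ell_r\le K$. Define

$$B=\sum_{\ell_r>K}\frac{c_r}{\Lambda\ell_r}y_ry_r^T,\qquad Z=(I-B)^\tau.$$

Let $\|\cdot\|_{1\to1}$ denote the largest column $\ell_1$-norm. Then $\|P_0\|_{1\to1}\le\Lambda K$ and $\|B\|_{1\to1}\le1$. Thus $0\preceq B\preceq I$. Also $\operatorname{tr}B\le\sum_{\ell_r>K}c_r\le\Lambda m/K$. Consequently,

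$$0\preceq Z\preceq I,\quad\|Z\|_{1\to1}\le2^\tau,\quad\operatorname{tr}(I-Z)\le\frac{\tau\Lambda m}K,\quad\|ZBZ\|\le\frac1{2\tau}.\tag{23}$$

We claim that

$$\operatorname{tr}(ZP_1Z)\le3\Lambda^2m/\sqrt\tau.\tag{24}$$

For $D=K,2K,4K,\ldots$, let $Y_D$ have the columns $\sqrt{c_r}\,y_r$ with $D<\ell_r\le2D$. Then $Y_DY_D^T\preceq2D\Lambda B$, so $\|ZY_D\|^2\le D\Lambda/\tau$.

Put $\zeta=\Lambda/\sqrt\tau$, and let $\Pi_D$ project onto the eigenvectors of $P$ with eigenvalue above $\zeta D$. From $y_ry_r^T\preceq P$ we get $\|(I-\Pi_D)y_r\|^2\le\zeta D$. Comparing $ZY_D$ with $Z\Pi_DY_D$ in the Eckart–Young theorem gives

$$\|ZY_D\|_F^2\le\frac{D\Lambda}\tau\operatorname{rank}\Pi_D+\zeta\sum_{D<\ell_r\le2D}c_r\ell_r.$$

Since $\sum_DD\operatorname{rank}\Pi_D\le2\operatorname{tr}P/\zeta\le2\Lambda^2m/\zeta$, summing over $D$ proves (24).

The spectrum of $R_0=(I+8ZP_0Z)/9$ lies in $[1/9,\Lambda K]$. Define

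$$M=\frac1{\Lambda K}\sum_{j=0}^{T-1}\Big(I-\frac{R_0}{\Lambda K}\Big)^j,\qquad H=ZM.$$

Then $0\preceq M\preceq9I$, and $\|R_0^{1/2}(M-R_0^{-1})\|_F^2\le9me^{-2T/(9\Lambda K)}$.

Because $Z$ is a contraction, the ordered eigenvalues of $ZP_0Z$ are at most those of $P$. Thus $\operatorname{tr}R^{-1}\le\operatorname{tr}R_0^{-1}$. Moreover,

$$H^TRH\preceq MR_0M+MZP_1ZM,\qquad\operatorname{tr}H\ge\operatorname{tr}M-9\operatorname{tr}(I-Z).$$

Together with (23) and (24), these inequalities give

$$\|R^{1/2}(H-R^{-1})\|_F^2=\operatorname{tr}R^{-1}-2\operatorname{tr}H+\operatorname{tr}H^TRH\le\Big(9e^{-2T/(9\Lambda K)}+\frac{18\tau\Lambda}K+\frac{243\Lambda^2}{\sqrt\tau}\Big)m.$$

Choose $\tau$, then $K$, then $T$, each polynomial in $\lambda/\delta$, so that this is at most $\delta m/4$. By (6), every column of $H$ has $\|\cdot\|_X$-norm at most

$$L=\lambda\,2^\tau\,T\,(1+4^\tau)^T.$$

Each column is therefore the mean of a random vector with values in $\{0,\pm Ls_1,\ldots,\pm Ls_N\}$. By (22), $\|s_t\|_R\le2$. The average of $k$ independent copies belongs to $\mathcal H$ and has expected squared $R$-error at most $4L^2/k$. Take $k=\lceil16L^2/\delta\rceil$, and choose for each column a realization with squared error at most $\delta/4$. The triangle inequality completes the proof. □

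## Appendix C

**Proof of Theorem 2.** We hide an assignment in an orthonormal basis built from a polynomial over $\mathbb F_2$. The construction uses the local Reed–Muller test [21] and forbidden-pattern inequalities as in LP decoding [22].

**Encoding.** By the Valiant–Vazirani reduction [23], a 3-CNF formula with $m$ variables can be randomly converted into one with $O(m^2)$ variables and polynomially many clauses. One adds $O(m)$ parity constraints, encoded by their partial sums. Unsatisfiable formulas remain unsatisfiable, and satisfiable ones become uniquely satisfiable with probability $\Omega(1/m)$. It suffices to find the assignment in the uniquely satisfiable case.

Choose $\ell>d$ with $\ell=O(m^{2/d})$, large enough to identify the variables with distinct $d$-subsets of $\{1,\ldots,\ell\}$. For $f:\mathbb F_2^\ell\to\mathbb F_2$, the coefficient of $\prod_{j\in T}x_j$ is the sum of $f$ over the points supported in $T$. Subject a pair $(a,f)$, with $a\in\mathbb F_2^\ell$, to the following tests.

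1. The sum of $f$ over each affine subspace of dimension $d+1$ is zero. Together these tests say that $\deg f\le d$.
2. Each coefficient with $2\le|T|\le d$ that does not represent a variable is zero.
3. Each clause is satisfied by the coefficients representing its variables.
4. For each $j$, $a_j=f(0)+f(e_j)$.

Each test reads between $3$ and $3\cdot2^d$ bits. Let $f_0$ be the homogeneous polynomial encoding the unique assignment. The pairs passing all tests are exactly those with $f(x)=f_0(x)+a\cdot x+\text{constant}$.

Put $n=2^{\ell+1}$. Consider real vectors $(\alpha,y)$ with both halves indexed by $\mathbb F_2^\ell$, and write $\sigma=\sum_a\alpha_a$. Represent the bit $f(x)$ by the linear form $y_x$, and the bit $a_j$ by $\sum_a(-1)^{a_j}\alpha_a$.

Let $\mathcal C$ be the cone defined by $\alpha_a\ge0$, $\sigma\pm y_x\ge0$, and

$$\sum_{j=1}^r(\sigma-b_jl_j)\ge2\sigma\tag{25}$$

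for every test, with forms $l_1,\ldots,l_r$, and every pattern $b\in\{\pm1\}^r$ that it rejects. Here the bits $0,1$ correspond to the signs $1,-1$. For fixed $d$, there are polynomially many inequalities in $n$.

**The sources.** The $n$ vectors

$$v_{a,\pm}=\Big(e_a,\ \pm\big((-1)^{f_0(x)+a\cdot x}\big)_x\Big)$$

belong to $\mathcal C$. They are orthonormal for the inner product $\langle(\alpha,y),(\alpha',y')\rangle=\frac12(\alpha^T\alpha'+2^{-\ell}y^Ty')$. List them as $v_1,\ldots,v_n$. Their sum is the known vector $e=(2\cdot\mathbf 1,0)$, and $\langle e,(\alpha,y)\rangle=\sigma$.

Write the defining inequalities as $F_t\ge0$. Each $F_t(e)$ is positive, since $l_j(e)=0$ and $r\ge3$. Normalize so that $F_t(e)=1$, and set $s_{it}=F_t(v_i)$.

Then $S$ is nonnegative with unit column sums, and $\mathcal Y$ is $\mathcal C$ written in the basis $(v_i)$. The form $\alpha_a/2$ gives a sample in which the sources $(a,+)$ and $(a,-)$ each have share $1/2$. Hence $p(S)\ge1/2$.

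**The margin.** Let $w\in\mathcal Y\setminus\{0\}$ represent $(\alpha,y)$, scaled so that $\sigma=\mathbf 1^Tw=1$. Let $\alpha_a$ be the largest entry of $\alpha$. Put $\tau_x=1-|y_x|$, let $\bar\tau$ be the mean of the $\tau_x$, and set $\Delta=1-\alpha_a+\bar\tau$. Then $\|w\|^2\le1-\Delta/2$, so

$$g(w)\ge\Delta/4.$$

If $\Delta\ge1/(3\cdot4^d)$, then (3) holds with $\mu_d$, because $\operatorname{dist}(w)\le1$. Suppose therefore that $\Delta<1/(3\cdot4^d)$.

For a subspace $V$ in test 1 and a point $x\in V$, we have

$$\tau_x\le\sum_{x'\in V\setminus\{x\}}\tau_{x'}.$$

Indeed, if the signs of $y$ fail this test, then (25) gives $\sum_V\tau_{x'}\ge2$, while $\tau_x\le1$. If they pass, apply (25) to the pattern obtained by flipping the sign at $x$. Averaging over all $V\ni x$ gives $\tau_x\le2^{d+1}\bar\tau$.

Round $\alpha$ to $e_a$ and $y$ to its signs. For the rounded pattern of any test, each summand on the left of (25) is at most $2^{d+1}\Delta$. The total is at most $6\cdot4^d\Delta<2$, so the pattern is not rejected. Thus the rounded point is one of the $v_i$, and

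$$\operatorname{dist}(w)\le2^{d+1}\Delta\le2^{d+3}g(w)\le g(w)/\mu_d.$$

So $S$ has margin $\mu_d$.

**The mixtures.** Let $v_1^0,\ldots,v_n^0$ be the known orthonormal basis obtained by replacing $f_0$ with zero. Put

$$u_j=\frac{v_j^0+e}{n+1},\qquad X_{jt}=F_t(u_j),\qquad A_{ji}=\langle u_j,v_i\rangle=\frac{\langle v_j^0,v_i\rangle+1}{n+1}.$$

The $u_j$ sum to $e$ and form a basis. Hence $A$ is nonnegative and invertible, its columns sum to one, and $X=AS$. The rational matrix $X$ can be computed from the formula in time polynomial in $n$, without knowing $f_0$.

Run the assumed algorithm on $X$, stopping it at its time bound. In the uniquely satisfiable case, its output gives the vectors $v_i=\sum_j[A^{-1}]_{ij}u_j$. Any one of them reveals the degree-$d$ coefficients of $f_0$, and hence the assignment, which we verify. Repeating the reduction $O(m)$ times solves 3-SAT with constant success probability in time $n^{O(1)}=2^{O(m^{2/d})}$. □
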